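# Accelerated Quasi-subgradient Method and Randomized Oracle Complexity for Smooth Strongly Quasi-convex Optimization Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The unconstrained minimization of a strongly quasi-convex function with modulus $\mu$ and $L$-Lipschitz gradient is studied in Hilbert spaces. Let $\kappa=L/\mu$, and let $L$, $\mu$ and a bound $R$ on the initial distance to the solution be known. A randomized method is proposed that finds a point within $\varepsilon R$ of the solution after an expected number $O(\kappa^{3/5}\ln^2\kappa\,\ln(1/\varepsilon))$ of function and gradient evaluations. It needs only smoothness, quasi-convexity and a restricted secant inequality. Conversely, for large $\kappa$ and in infinite or sufficiently high dimension, every randomized method with a local oracle needs $\Omega(\kappa^{3/5}(1+\ln(1/\varepsilon)/\ln\kappa))$ evaluations. The optimal randomized exponent of the condition number is therefore $3/5$, and the strongly convex exponent $1/2$ is unattainable. For deterministic methods the exponent is shown to lie between $3/5$ and $2/3$.

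**Keywords** Quasi-convex optimization · Quasi-subgradient method · Weak sharp minimum · Acceleration · Oracle complexity

**Mathematics Subject Classification (2010)** 65K05 · 90C26 · 90C60

## 1 Introduction

Quasi-convex models arise in economics and in fractional programming, where an objective often has convex level sets without being convex. We consider the problem

$$\min_{x\in\mathbb H} f(x),\tag{1}$$

where $\mathbb H$ is a real Hilbert space and $f$ is quasi-convex, with minimizer $x^*$ and optimal value $f^*$. The basic first-order algorithm for (1) is the quasi-subgradient method

$$x_{k+1}:=x_k-v_kg_k,\tag{2}$$

where $v_k>0$ and $g_k$ is a unit normal to the level set at $x_k$. Its efficiency was studied by Nesterov [15], Kiwiel [11] and Konnov [12]. Hu et al. [9] obtained linear rates by combining a Hölder condition with a weak sharp minimum condition of the same order. Burachik et al. [2] extended these rates to non-Euclidean distances in Hilbert spaces.

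The results of [2] are stated for Hölder orders $p\le1$, but the mechanism also applies to smooth objectives, where $p=2$. If $\nabla f$ is $L$-Lipschitz and $f-f^*\ge\frac\mu4\|\cdot-x^*\|^2$, then (2) halves the distance to $x^*$ in $O(\kappa)$ steps, where $\kappa:=L/\mu$; see Remark 2. For strongly convex functions the optimal number of steps is of order $\kappa^{1/2}$ [14,16]. This raises the question of what the correct dependence on $\kappa$ is when convexity is replaced by quasi-convexity.

The natural class for this question is that of the strongly quasi-convex functions of Polyak [18], which have a weak sharp minimum of order two; see the survey [4]. Linear convergence of gradient and momentum methods on this class is proved in [13]. Accelerated rates for nonconvex functions are known under other hypotheses, such as quasar-convexity [8] or a gradient aiming condition [7]. Acceleration is impossible under the Polyak–Łojasiewicz inequality alone [20], and under a restricted secant inequality with an upper error bound [5]. For the whole strongly quasi-convex class, we know of no earlier upper bound with exponent below $1$, and of no lower bound with exponent above $1/2$.

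We show that neither exponent is the right one. The following bounds count the function and gradient evaluations needed to reduce the distance to $x^*$ from $R$ to $\varepsilon R$, when $L$, $\mu$ and $R$ are known.

- A randomized method needs $O(\kappa^{3/5}\ln^2\kappa\,\ln(1/\varepsilon))$ evaluations in expectation, and its output is always correct (Theorem 1).
- A deterministic method needs $O(\kappa^{2/3}\ln\kappa\,\ln(1/\varepsilon))$ evaluations (Theorem 2).
- For large $\kappa$ and in sufficiently high dimension, every randomized method needs $\Omega(\kappa^{3/5}(1+\ln(1/\varepsilon)/\ln\kappa))$ evaluations (Theorem 3).

The upper bounds hold for all smooth quasi-convex functions that satisfy the restricted secant inequality of [21]. The lower bound holds already for strongly quasi-convex functions. Thus the randomized complexity of both classes is determined up to a factor $O(\ln^3\kappa)$. We do not determine the deterministic exponent.

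Our method starts from the fact that a random step of (2) produces a hyperplane passing close to $x^*$. We show that a moderate decrease of $f$ can be converted, at an accelerated cost, into a displacement of this hyperplane towards $x^*$. Since the hyperplane cannot pass $x^*$, large gradients are rare, and small gradients localize $x^*$ quickly. The lower bound uses level sets whose faces first move fast and then slow down. They slow down at a rate that keeps the gradient Lipschitz.

Several tools come from earlier work. The update of the localization center is that of geometric descent [1]. The line search follows [8,17], and the projection onto two half-spaces is Haugazeau's; see [22]. Smoothed maxima of shifted linear forms were used for convex lower bounds in [6,14], and random frames in [3,19]. The new ingredients are the cutting procedure with a remote anchor and the construction with slowing faces.

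Section 2 collects definitions and two lemmas. Section 3 describes the method. Section 4 proves the upper and lower bounds, and section 5 concludes.

## 2 Notations and preliminary results

We write $t_+:=\max\{t,0\}$. The vector of ones is $\mathbf 1$, and $\Delta$ is the unit simplex of the appropriate dimension. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line. A function is *$L$-smooth* if it is Fréchet differentiable with an $L$-Lipschitz gradient.

**Definition 1** A function $f:\mathbb H\to\mathbb R$ is *strongly quasi-convex with modulus* $\mu>0$ if

$$f((1-\alpha)x+\alpha y)\le\max\{f(x),f(y)\}-\alpha(1-\alpha)\frac\mu2\|x-y\|^2\tag{3}$$

for all $x,y\in\mathbb H$ and $\alpha\in[0,1]$. It is *quasi-convex* if (3) holds with $\mu=0$. We consider two classes of $L$-smooth functions having a minimizer $x^*$. The class $\mathcal Q(\mu,L)$ consists of those satisfying (3). The class $\mathcal S(\mu,L)$ consists of the quasi-convex ones satisfying the restricted secant inequality

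$$\langle\nabla f(x),x-x^*\rangle\ge\frac\mu2\|x-x^*\|^2\quad\text{for each }x\in\mathbb H.\tag{4}$$

Throughout we assume $\kappa=L/\mu\ge2$, which can be arranged by enlarging $L$.

**Proposition 1** *We have $\mathcal Q(\mu,L)\subseteq\mathcal S(\mu,L)$. For $f\in\mathcal S(\mu,L)$ the following assertions hold.*

(i) *If $f(y)\le f(x)$, then $\langle\nabla f(x),y-x\rangle\le0$.*

(ii) $\frac\mu4\|x-x^*\|^2\le f(x)-f^*\le\frac L2\|x-x^*\|^2$.

(iii) *If $x\ne x^*$ and $g:=\nabla f(x)/\|\nabla f(x)\|$, then $f(x)-f^*\le\frac L2\langle g,x-x^*\rangle^2$.*

*Proof* Let $f(y)\le f(x)$. Subtract $f(x)$ in (3), divide by $\alpha$ and let $\alpha\downarrow0$. This gives the inclusion and, with $\mu=0$, assertion (i). Assertion (ii) follows by integrating (4) along $[x^*,x]$ and by smoothness. For $t>\langle g,x-x^*\rangle$, (i) and (ii) give $f(x)<f(x^*+tg)\le f^*+Lt^2/2$, which proves (iii). ∎

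**Definition 2** A *method* chooses each query point, and finally its output, as a measurable function of a random seed and of the earlier answers. The *first-order oracle* returns $(f(x),\nabla f(x))$. An oracle is *local* if it gives the same answer at $x$ for any two functions that coincide near $x$.

Our algorithms use the first-order oracle, and the lower bound allows any local oracle. We need the following line search.

**Lemma 1** *Let $\Phi:\mathbb H\to\mathbb R$ be differentiable and satisfy*

$$\Phi(y+u)\le\Phi(y)+\langle\nabla\Phi(y),u\rangle+\|u\|^2\quad\text{for all }y,u\in\mathbb H.\tag{5}$$

*Given $x,w\in\mathbb H$ and $\eta>0$, at most $3+\log_2(1+\|x-w\|^2/\eta)$ evaluations of $(\Phi,\nabla\Phi)$ produce a point $z=:\mathrm{LS}(\Phi;x,w,\eta)$ such that*

$$\Phi(z)\le\Phi(x)\quad\text{and}\quad\langle\nabla\Phi(z),z-w\rangle\le\eta.$$

*Proof* Put $\varphi(\alpha):=\Phi(w+\alpha(x-w))$. We seek $\alpha\in[0,1]$ with $\varphi(\alpha)\le\varphi(1)$ and $\alpha\varphi'(\alpha)\le\eta$. If $\varphi'(1)\le\eta$, take $\alpha=1$. If $\varphi(0)\le\varphi(1)$, take $\alpha=0$. Otherwise $[\alpha_0,\alpha_1]:=[0,1]$ satisfies

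$$\varphi(\alpha_0)>\varphi(\alpha_1),\qquad\varphi(\alpha_1)\le\varphi(1),\qquad\varphi'(\alpha_1)>\eta.$$

Let $\alpha$ be the midpoint. If $\varphi(\alpha)>\varphi(\alpha_1)$, replace $\alpha_0$ by $\alpha$. If not, accept $\alpha$ when $\varphi'(\alpha)\le\eta$, and replace $\alpha_1$ by $\alpha$ otherwise. The three inequalities are preserved. Together with (5) they imply $\alpha_1-\alpha_0>\eta/\|x-w\|^2$, which bounds the number of bisections. ∎

The lower bound uses the smoothed maximum

$$P(v,b):=\max_{y\in b\Delta}\Big\{\langle y,v\rangle-\frac12\|y\|^2\Big\},\qquad v\in\mathbb R^m,\ b>0.$$

**Lemma 2** *The function $P$ is continuously differentiable, and it is convex and nondecreasing in $v$. Moreover:*

(i) $b\max_iv_i-b^2/2\le P(v,b)\le b\max_iv_i$, *and* $P(v+t\mathbf 1,b)=P(v,b)+bt$.

(ii) *$\nabla_vP(v,b)$ is the projection of $v$ onto $b\Delta$, and it is $1$-Lipschitz in $v$ and in $b$.*

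(iii) $b\,\partial_bP=P-\frac12\|\nabla_vP\|^2$.

(iv) *If $v_i<\max_jv_j-b$, then near $(v,b)$ the value of $P$ is unchanged by deleting the $i$-th coordinate.*

*Proof* The maximizer is the projection $y$ of $v$ onto $b\Delta$, and $\nabla_vP=y$. It has the form $y_i=(v_i-t)_+$ with $\sum_iy_i=b$. Hence $t\ge\max_jv_j-b$, which gives (iv). Each $y_i$ is nondecreasing in $b$, so $y$ is $1$-Lipschitz in $b$, even in the $\ell_1$ norm. This gives (ii), and (i) is immediate. Finally, $P(v,b)=b^2P(v/b,1)$ yields $b\,\partial_bP=2P-\langle y,v\rangle$, which is (iii). ∎

## 3 Accelerated quasi-subgradient method

We describe one round, which halves the distance to $x^*$. Let $f\in\mathcal S(\mu,L)$ and $\|x_1-x^*\|\le R$. Replacing $f$ by $f(x_1+R\,\cdot)/(LR^2)$, we may assume that

$$L=1,\quad x_1=0,\quad\|x^*\|\le1,\quad\langle\nabla f(x),x-x^*\rangle\ge\nu\|x-x^*\|^2,\quad\nu:=\frac1{2\kappa}\le\frac14.\tag{6}$$

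Put $\ell:=\ln(1/\nu)$. The algorithm fixes a remote point $a$, called the *anchor*, and maintains a half-space that separates $a$ from the current level set.

**Definition 3** A point $w$ is *certified at level $c$* if $\langle a-w,y-w\rangle\le0$ whenever $f(y)\le c$.

Every $y$ in this half-space satisfies

$$\|y-a\|^2\ge\|w-a\|^2+\|y-w\|^2.\tag{7}$$

In particular, a point certified at a level $c\ge f^*$ is no farther from $a$ than $x^*$ is. The following procedure either lowers $f$ or moves the certified point away from $a$.

**Procedure 1 (Cutting)** The input is $(x,w,c,h)$, where $w$ is certified at level $c$ and $f(x)\le c-h$. Put

$$d:=\|w-a\|,\qquad s:=\frac{d\sqrt h}2,\qquad A:=\frac h{32\ell},\qquad q(y):=\|y-a\|^2-d^2,$$

$$\chi(t):=\frac12\ln\Big(1+\frac{t_+^2}{s^2}\Big),\qquad\Phi(y):=f(y)+A\chi(q(y)).$$

Starting from $y_1:=x$ and $w_1:=w$, do the following for $i=1,2,\dots$

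1. Compute $z_i:=\mathrm{LS}(\Phi;y_i,w_i,A/8)$.
2. If $f(z_i)-\frac12\|\nabla f(z_i)\|^2\le c-2h$, return $z_i-\nabla f(z_i)$ (*outcome I*).
3. Let $w_{i+1}$ be the projection of $a$ onto $\{y:\langle a-w_i,y-w_i\rangle\le0,\ \langle\nabla f(z_i),y-z_i\rangle\le0\}$.
4. If $q(w_{i+1})\ge s/2$, return the best of $x,z_1,\dots,z_i$ together with $w_{i+1}$ (*outcome II*).
5. Put $y_{i+1}:=z_i-\frac12\nabla\Phi(z_i)$.

**Algorithm 1 (Accelerated quasi-subgradient method)** Put $N:=\lceil\nu^{-3/5}\rceil$ and $\delta:=\nu^2N/4$.

*Step 1 (Anchor).* Draw $k$ uniformly from $\{1,\dots,N\}$. Compute $x_2,\dots,x_k$ by

$$x_{i+1}:=x_i-g_i/\sqrt N,\qquad g_i:=\nabla f(x_i)/\|\nabla f(x_i)\|.\tag{8}$$

If $\nabla f(x_i)=0$ for some $i\le k$, return $x_i=x^*$. Otherwise set $a:=x_k+\sqrt Ng_k$, $x:=w:=x_k$, $c:=f(x_k)$ and $v:=0$.

*Step 2 (Descent).* While $f(x)>c-\nu$, compute $z:=\mathrm{LS}(f;x,v,\nu/16)$ and make one of two steps.

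- *Long step.* If $\|\nabla f(z)\|^2>\delta$, set $x:=z-\nabla f(z)$.
- *Short step.* Otherwise set $x:=z$ and $v:=(1-\frac1N)v+\frac1N\big(z-\frac1{2\nu}\nabla f(z)\big)$.

As soon as $3N$ short steps have been made in total, stop and return $v$.

*Step 3 (Cutting stage).* Set $h:=\nu$ and call Procedure 1. As long as its outcome is I, replace $x$ by the returned point, double $h$, and call it again with the same $w$ and $c$. When the outcome is II, replace $(x,w)$ by the returned pair, set $c:=f(x)$, and go to Step 2.

*Remark 1* The projection onto two half-spaces has a closed form, and the algorithm stores only a bounded number of vectors. The index $k$ is its only random choice.

## 4 Complexity analysis

### 4.1 Upper bounds

The lemmas of this subsection use the normalization (6).

#### 4.1.1 Anchor and descent steps

**Lemma 3** *For any $N\ge1$, the iterates (8) satisfy $\|x_i-x^*\|^2\le2$ for $i\le N$, and $\min_{i\le N}f(x_i)-f^*\le1/(2N)$. Moreover, $D:=\|x^*-a\|^2-N$ satisfies $D\ge0$ and $\mathbb E D\le4$. Here $D:=0$ if the algorithm stops in Step 1.*

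*Proof* Put $m_i:=\langle g_i,x_i-x^*\rangle\ge0$, and set $m_i:=0$ once $x^*$ has been reached. Before that happens,

$$\|x_{i+1}-x^*\|^2=\|x_i-x^*\|^2-\frac{2m_i}{\sqrt N}+\frac1N.$$

Hence $\|x_i-x^*\|^2\le2$ and $\sum_{i\le N}m_i\le\sqrt N$. Proposition 1(iii) gives the bound on the values. Finally $D=\|x_k-x^*\|^2+2\sqrt Nm_k$, and $\mathbb Em_k\le1/\sqrt N$. ∎

**Lemma 4** *Throughout Step 2 we have $\|v-x^*\|\le1$. After $3N$ short steps, $\|v-x^*\|\le1/2$.*

*Proof* Consider a short step from $v$ to $v^+$. Write $g:=\nabla f(z)$ and $e:=(1-\frac1N)v+\frac1Nz-x^*$. By (6) and the line search,

$$\langle g,e\rangle=\langle g,z-x^*\rangle+\Big(1-\frac1N\Big)\langle g,v-z\rangle\ge\nu\|z-x^*\|^2-\frac\nu{16}.$$

Using the convexity of $\|\cdot\|^2$ and $\|g\|^2\le\delta$, we obtain

$$\|v^+-x^*\|^2=\|e\|^2-\frac{\langle g,e\rangle}{N\nu}+\frac{\|g\|^2}{4N^2\nu^2}\le\Big(1-\frac1N\Big)\|v-x^*\|^2+\frac1{8N}.$$

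Both claims follow, because $\exp(-3)+1/8<1/4$. ∎

#### 4.1.2 Cutting procedure

With $N=\lceil\nu^{-3/5}\rceil$ we have $3\le N\le1/\nu$. Lemma 3 gives

$$\|x^*-a\|\le\sqrt N+\sqrt2\le2\sqrt N.\tag{9}$$

Let $\Omega:=\{y:f(y)\le f^*+1\}$. By Proposition 1(ii) and (9),

$$\|y-x^*\|^2\le2/\nu\quad\text{and}\quad\|y-a\|^2\le10/\nu\quad\text{for each }y\in\Omega.\tag{10}$$

The next lemma is the main step of the upper bound.

**Lemma 5** *Let the input of Procedure 1 also satisfy $h\ge\nu$, $c\le f^*+1$ and $\|w-a\|\ge\sqrt N$. Then the procedure stops after at most $C\ell(N/h)^{1/4}$ iterations, each using at most $C\ell$ oracle calls. Moreover:*

(i) *In outcome I, the returned point has value at most $c-2h$.*

(ii) *In outcome II, the returned pair $(x',w')$ satisfies $f(x')\le f(x)$, the point $w'$ is certified at level $f(x')$, and*

$$\|w'-a\|^2\ge\|w-a\|^2+\tfrac14\sqrt{N\nu}.$$

*Proof* Assertion (i) follows from $1$-smoothness. By induction and Proposition 1(i), the set in line 3 contains every $y$ with $f(y)\le\min\{c,f(z_1),\dots,f(z_i)\}$. In particular it contains $x^*$. So $w_{i+1}$ exists and is certified at that level. Since $s/2\ge\sqrt{N\nu}/4$, assertion (ii) follows. It remains to bound the cost.

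*Properties of $\Phi$.* We have $h\le1$ and $A\le h/44$. By (7) and (9), $\sqrt N\le d\le2\sqrt N$, and hence $s\le d^2/2$. Also $0\le\chi'\le1/(2s)$, and $\chi''\le1/s^2$, with $\chi''\le0$ outside $[0,s]$. Along any unit-speed line, the second derivative of $A\chi(q(\cdot))$ is therefore almost everywhere at most

$$\frac As+\frac{4A(d^2+s)}{s^2}\le\frac{2A}{d\sqrt h}+\frac{24A}h<1.$$

Thus $\Phi$ satisfies (5). With $b_i:=\nabla\Phi(z_i)$, this gives

$$\Phi(z_{i+1})\le\Phi(y_{i+1})\le\Phi(z_i)-\tfrac14\|b_i\|^2.\tag{11}$$

By (10) and $s\ge\sqrt{3\nu}/2$, we have $\chi(q(x))\le\ln(13\nu^{-3/2})\le4\ell$. Consequently every $y$ among the $y_i$ and $z_i$ satisfies

$$f(y)\le\Phi(y)\le\Phi(x)\le c-\tfrac78h.\tag{12}$$

These points lie in $\Omega$, and $\|w_i-a\|\le\|x^*-a\|$. By (10) and Lemma 1, each line search costs at most $C\ell$ calls.

*The points $z_i$ stay away from the old half-space boundary.* Suppose that iteration $i$ reaches line 5. The test in line 2 failed, so (12) gives $f(z_i)>c-2h$ and $\|\nabla f(z_i)\|\le\frac32\sqrt h$. On the ball of radius $\sqrt h/4$ about $z_i$ we then have

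$$f\le c-\tfrac78h+\tfrac38h+\tfrac1{32}h<c.$$

Since $w$ is certified at level $c$, this whole ball is at distance at least $d$ from $a$. Hence $\|z_i-a\|\ge d+\sqrt h/4$, and so $q(z_i)\ge s$.

*Each iteration makes progress.* Write $b_i=\nabla f(z_i)+\lambda(z_i-a)$, where $\lambda:=2A\chi'(q(z_i))$. From $q(z_i)\ge s$ we get $\lambda q(z_i)\ge A$. The test in line 4 failed, so $q(w_{i+1})<q(z_i)/2$. Since $\langle\nabla f(z_i),z_i-w_{i+1}\rangle\ge0$,

$$\langle b_i,z_i-w_{i+1}\rangle\ge\lambda\langle z_i-a,z_i-w_{i+1}\rangle\ge\frac\lambda2\big(q(z_i)-q(w_{i+1})\big)\ge\frac A4.$$

The line search ensures $\langle b_i,z_i-w_i\rangle\le A/8$. Subtracting, we obtain

$$\|b_i\|\,\|w_{i+1}-w_i\|\ge A/8.\tag{13}$$

Now suppose that iterations $1,\dots,r$ all reach line 5. By (11), (12) and $\Phi(z_r)>c-2h$, we have $\sum_{i<r}\|b_i\|^2\le9h/2$. By (7), $\sum_{i<r}\|w_{i+1}-w_i\|^2\le q(w_r)\le s/2$. Summing (13) and applying the Cauchy–Schwarz inequality gives $(r-1)A/8\le\frac32\sqrt{hs}$. Therefore

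$$r-1\le384\,\ell\sqrt{s/h}\le384\,\ell\,(N/h)^{1/4}.\qquad∎$$

#### 4.1.3 Randomized and deterministic complexity

**Theorem 1** *Let $f\in\mathcal S(\mu,L)$, $\|x_1-x^*\|\le R$ and $0<\varepsilon\le1/2$. Apply Algorithm 1 $\lceil\log_2(1/\varepsilon)\rceil$ times, each time starting from the last output and halving the radius. Then the final point is within $\varepsilon R$ of $x^*$ for every realization. The expected number of oracle calls is at most*

$$C\kappa^{3/5}\ln^2\kappa\,\ln(1/\varepsilon).$$

*Proof* It suffices to treat one round under (6). Initially $w=x_k$ is certified at level $c=f(x_k)\le f^*+1$, and $\|w-a\|=\sqrt N$. The value $f(x)$ never increases. By Lemma 5, the hypotheses of that lemma hold at every call of Procedure 1. By Lemma 4, the output is within $1/2$ of $x^*$.

Within one cutting stage, $h$ takes values $2^j\nu\le1$. Summing the bound of Lemma 5 over $j$ shows that the stage has at most $C\ell(N/\nu)^{1/4}$ iterations.

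Each stage increases $\|w-a\|^2$ by at least $\sqrt{N\nu}/4$. This quantity starts at $N$ and never exceeds $\|x^*-a\|^2=N+D$. So there are at most $4D/\sqrt{N\nu}$ stages.

A long step lowers $f$ by at least $\delta/2$. Hence each visit to Step 2 contains at most $1+2\nu/\delta\le9/(N\nu)$ long steps. The total number of line searches is therefore at most

$$3N+\Big(1+\frac{4D}{\sqrt{N\nu}}\Big)\Big(\frac9{N\nu}+C\ell\Big(\frac N\nu\Big)^{1/4}\Big)\le C(1+D)\,\ell\,\nu^{-3/5}.$$

Each line search costs at most $C\ell$ calls. For those in Step 2 this follows from (10) and Lemma 4. Step 1 costs at most $N$ calls, and $\mathbb ED\le4$ by Lemma 3. ∎

**Theorem 2** *Under the assumptions of Theorem 1, a deterministic method finds a point within $\varepsilon R$ of $x^*$ using at most $C\kappa^{2/3}\ln\kappa\,\ln(1/\varepsilon)$ oracle calls.*

*Proof* Again consider one round under (6). Take $N:=\lceil\nu^{-2/3}\rceil$ and $\delta:=\nu^2N/4$. Let $x$ be the best of the first $N$ iterates (8), and put $v:=0$. Make long and short steps as in Step 2, ignoring the condition $f(x)>c-\nu$, until $3N$ short steps have been made. Lemma 4 applies unchanged. By Lemma 3, the number of long steps is at most $1/(N\delta)=4/(N\nu)^2\le4N$. Each step costs at most $C\ell$ calls. ∎

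*Remark 2* Lemma 3 and Proposition 1(ii) show that the best of $N\ge8\kappa$ plain quasi-subgradient iterates is within $R/2$ of $x^*$. This is the bound with exponent $1$ mentioned in the introduction.

### 4.2 Lower bound

The hard function is defined through its level sets, which are indexed by a time $\tau$ that increases as $f$ decreases. There are $K$ blocks of $K^2$ hidden coordinates. The faces belonging to a block first move at speed about $K$, which forces a method to discover them one at a time. They then slow down to speed about $1$, which keeps the solution close to the origin.

#### 4.2.1 Construction on one scale

Fix an integer $K\ge2$, and put

$$n:=K^3,\qquad\mu_0:=10^{-8}K^{-5},\qquad\gamma:=(K+1)\mu_0,\qquad\Lambda:=\frac4{K\mu_0}.$$

Let $U=(u_1,\dots,u_n)$ be an orthonormal system in $\mathbb H$. Split the vector $(\langle u_i,x\rangle)_{i\le n}$ into consecutive blocks $x^1,\dots,x^K\in\mathbb R^{K^2}$. Put

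$$z_U:=100K\sum_{i=1}^nu_i,\qquad Z:=\|z_U\|=100K^{5/2}.$$

The speed, slope and position of a face of age $t$ are

$$\sigma(t):=1+\frac K{1+(t_+/36)^2},\qquad b(t):=\frac1{\sigma(t)},\qquad\theta(t):=\int_0^t\sigma.$$

We have $1/(K+1)\le b\le1$. For $t\le0$, $b(t)=1/(K+1)$ and $b(t)\theta(t)=t$. For $t\ge0$, $\theta(t)\le t+57K$. The function $\xi:=b'/b$ vanishes for $t\le0$, and

$$\xi(t)=\frac{2t}{36^2+t^2}-\frac{2t}{36^2(K+1)+t^2}\quad\text{for }t\ge0.$$

Hence

$$0\le\xi\le\frac1{36},\qquad\xi\text{ is $1$-Lipschitz},\qquad\sup_t\sum_{j\ge1}\xi(t-5j)^2\le C.\tag{14}$$

Define $o\in\mathbb R^{K^2}$ by $o_i:=2K+2+2(K^2-i)/K$, so that $2K+2\le o_i\le4K+2$. Let $\zeta(\tau)$ equal $0$ for $\tau\le5K$ and $1$ for $\tau\ge6K$. In between, let $\zeta(\tau):=3r^2-2r^3$ with $r:=(\tau-5K)/K$. Writing $\tau_j:=\tau-5j$, we set

$$\begin{aligned}
Q(x,\tau)&:=\tfrac{\mu_0}2\|x-\zeta(\tau)z_U\|^2,\\
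T_0(x,\tau)&:=KQ(x,\tau)+\tau-7K,\\
T_j(x,\tau)&:=P\big(\theta(\tau_j)\mathbf 1+o-x^j,\ b(\tau_j)\big),\qquad j=1,\dots,K,\\
F(x,\tau)&:=P\big((T_0,\dots,T_K),1\big)+\tfrac12+Q(x,\tau).
\end{aligned}$$

The function $F$ is continuously differentiable, and it is $\mu_0$-strongly convex in $x$. By Lemma 2(i),

$$\max_jT_j+Q\le F\le\max_jT_j+Q+\tfrac12.\tag{15}$$

**Lemma 6** *For each $x$, the function $F(x,\cdot)$ has exactly one zero $\tau(x)$. The function $f_U(x):=7K-\tau(x)$ has the following properties.*

(i) *It is nonnegative and strongly quasi-convex with modulus $4\mu_0/5$.*

(ii) *$f_U(x)=\frac\gamma2\|x\|^2$ if $\|x\|\ge\Lambda$, and $f_U(x)=\frac\gamma2\|x-z_U\|^2$ if $\|x-z_U\|\le1$.*

(iii) *It is $L_0$-smooth, where $L_0$ is an absolute constant.*

(iv) *Let $k\le n$, and let $U$ and $U'$ have the same first $k$ vectors. If $|\langle u_i,x\rangle|$ and $|\langle u_i',x\rangle|$ are at most $1/(2K)$ for all $i\ge k$, then $f_U=f_{U'}$ near $x$.*

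*Proof* Let $\lambda\in\Delta$ be the gradient of $P(\cdot,1)$ at $(T_0,\dots,T_K)$. By Lemma 2(i), (iii) and the identity $b\theta'=1$, we have $\partial_\tau T_j=1+e_j$ for $j\ge1$, where

$$e_j:=\xi(\tau_j)\Big(T_j-\tfrac12\|\nabla_xT_j\|^2\Big)\quad\text{and}\quad\|\nabla_xT_j\|\le1.$$

Consequently

$$\partial_\tau F=1+\sum_{j\ge1}\lambda_je_j+(K\lambda_0+1)\,\partial_\tau Q.\tag{16}$$

For $\tau<5$, the right-hand side equals $1$.

Suppose that $\tau\ge0$ and $F(x,\tau)\le0$. By (15), all $T_j\le0$ and $(K+1)Q\le7K$. Hence $e_j\le0$ and $Q\le7$. Since $\zeta'\le3/(2K)$,

$$(K+1)|\partial_\tau Q|\le(K+1)\sqrt{14\mu_0}\,\frac{3Z}{2K}\le\frac14.$$

If moreover $F(x,\tau)=0$, then $\max_jT_j\ge-15/2$. By Lemma 2(iv), $\lambda_j>0$ implies $T_j\ge-17/2$, and then $e_j\ge-9/36$. We conclude from (16) that, for all $\tau$,

$$\partial_\tau F\le\tfrac54\ \text{ on }\{F\le0\},\qquad\partial_\tau F\ge\tfrac12\ \text{ on }\{F=0\}.\tag{17}$$

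Also $F\to-\infty$ as $\tau\to-\infty$, and $F>0$ for $\tau>7K$. So $F(x,\cdot)$ has a unique zero $\tau(x)\le7K$, and it is negative before that zero. By the implicit function theorem, $f_U$ is continuously differentiable, with

$$\nabla f_U(x)=\frac{\nabla_xF}{\partial_\tau F}(x,\tau(x)).\tag{18}$$

(i) Let $u:=(1-\alpha)x+\alpha y$ and $\tau_0:=\min\{\tau(x),\tau(y)\}$. Strong convexity gives

$$F(u,\tau_0)\le-\alpha(1-\alpha)\tfrac{\mu_0}2\|x-y\|^2.$$

By the first inequality in (17), $\tau(u)-\tau_0\ge-\frac45F(u,\tau_0)$. This is (3) with modulus $4\mu_0/5$.

(ii) If $T_j<T_0-1$ for all $j\ge1$, then $F=(K+1)Q+\tau-7K$ by Lemma 2(iv). We check this condition at the two proposed values of $\tau$.

First let $\|x\|\ge\Lambda$ and $\tau:=7K-\frac\gamma2\|x\|^2$, which is negative. Then $T_0\ge\tau-7K+2\|x\|$, whereas $T_j\le\tau-1+\|x\|/2$ for $j\ge1$. The condition holds because $\Lambda>7K$.

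Next let $\|x-z_U\|\le1$ and $\tau:=7K-\frac\gamma2\|x-z_U\|^2\ge6K$. Then $T_0=-Q\ge-1$, whereas

$$T_j\le b(\tau_j)(64K+4K+3-100K)\le-3\quad\text{for }j\ge1.$$

In both cases $F(x,\tau)=0$, which proves (ii).

(iii) By (ii), it suffices to show that $\nabla f_U$ is $C$-Lipschitz near each $x$ with $\|x\|\le2\Lambda$. Let $I$ be the set of indices $j$ with $T_j\ge\max_iT_i-1$ at $(x,\tau(x))$. In a small neighborhood of this point,

$$F=\tau+\tfrac12+Q+P\big((T_j-\tau)_{j\in I},1\big).$$

If $\tau(x)<0$, then $\partial_\tau Q$ and all the $e_j$ vanish in this neighborhood. If $\tau(x)\ge0$, we may shrink it so that $Q\le8$ and $|T_j|\le9$ for $j\in I$. In either case the following bounds hold there.

- We have $\|K\nabla_xQ\|\le9$ and $|K\partial_\tau Q|\le1$. The full gradient of $KQ$ is $C$-Lipschitz, since $\zeta'\le3/(2K)$ and $|\zeta''|\le6/K^2$.
- For $j\ge1$, the vectors $\nabla_xT_j$ have norm at most $1$ and are mutually orthogonal. They are $C$-Lipschitz in $(x,\tau)$ by Lemma 2(ii). Here we use that $|b'|\le1$ and that the projection onto $b\Delta$ ignores shifts along $\mathbf 1$.
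- By (14), each $e_j$ with $j\in I\setminus\{0\}$ is $C$-Lipschitz, and the sum of their squares is at most $C$.

Thus the derivative of the map $(T_j-\tau)_{j\in I}$, with values in Euclidean space, has norm at most $C$. Each component of this map has a $C$-Lipschitz gradient. It follows that $\lambda$ is $C$-Lipschitz. Since $\lambda\in\Delta$, the full gradient of $F$ is bounded by $C$ and is $C$-Lipschitz. Now (17) and (18) prove (iii).

(iv) Let the index $k$ belong to block $j$. Lemma 2(i), applied to that coordinate, gives $T_j\ge b(\tau_j)(\theta(\tau_j)+2K+1)$. This is positive when $\tau_j\ge0$. Hence $\tau(x)<5j$ by (15).

Fix $\tau<5j$. Then $\zeta=0$ near $\tau$, and $b(\tau_{j'})=1/(K+1)$ for all $j'\ge j$. For $j'>j$,

$$T_{j'}\le\tau_{j'}+4\le\tau_j-1\le T_j-2.$$

Within block $j$, every entry of $o-x^j$ after the one with index $k$ is smaller than that entry by at least $2/K-1/K>1/(K+1)$. By Lemma 2(iv), all coordinates after the $k$-th can be deleted near $(x,\tau)$. The same is true for $U'$. So the two functions $F$ coincide near $(x,\tau(x))$, and uniqueness of the zero gives (iv). ∎

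#### 4.2.2 Nesting the scales

Put $\rho:=1/(2\Lambda)$. Let $V=(u_1,\dots,u_{Jn})$ be an orthonormal system, split into consecutive systems $U_1,\dots,U_J$ of length $n$. Write $z_j:=z_{U_j}$. Define $G_J:=f_{U_J}$ and, for $j<J$,

$$G_j(x):=\begin{cases}f_{U_j}(x),&\|x-z_j\|\ge1/2,\\[2pt] \rho^2G_{j+1}\big((x-z_j)/\rho\big),&\|x-z_j\|\le1.\end{cases}$$

By downward induction, $G_j(x)=\frac\gamma2\|x\|^2$ for $\|x\|\ge\Lambda$. The two formulas therefore agree on their overlap, by Lemma 6(ii). Put $G_V:=G_1$.

**Lemma 7** *The function $G_V$ belongs to $\mathcal Q(3\mu_0/5,L_0)$. Its minimizer is $x^*=\sum_{j=1}^J\rho^{j-1}z_j$, and $\|x^*\|\le1.1Z$.*

*Moreover, let $k\le Jn$, and let $V$ and $V'$ have the same first $k$ vectors. If $|\langle u_i,x\rangle|$ and $|\langle u_i',x\rangle|$ are at most $\eta:=\rho^{J-1}/(2K)$ for all $i\ge k$, then $G_V=G_{V'}$ near $x$.*

*Proof* The Lipschitz bound on the gradient is local and is preserved by the rescaling. The function $G_V$ is nonnegative and vanishes at the stated point.

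We prove (3) for $G_j$ by downward induction. Since $G_{j+1}$ is quasi-convex, $G_j\le\gamma/8$ on the ball of radius $1/2$ about $z_j$. By Lemma 6(i) and (ii), both $G_j$ and $f_{U_j}$ are at most $\gamma/2$ exactly on the closed unit ball about $z_j$.

Let $u:=(1-\alpha)x+\alpha y$ and $c:=\max\{G_j(x),G_j(y)\}$. If $c\le\gamma/2$, then $x$, $y$ and $u$ lie in that unit ball, and the induction hypothesis applies. If $c>\gamma/2$, then $c=\max\{f_{U_j}(x),f_{U_j}(y)\}$. With $E:=\alpha(1-\alpha)\frac{2\mu_0}5\|x-y\|^2$ we then have $0\le f_{U_j}(u)\le c-E$. Hence

$$G_j(u)\le\max\{c-E,\ \gamma/8\}\le\max\{c-E,\ c/4\}\le c-\tfrac34E.$$

This gives the modulus $3\mu_0/5$.

The last assertion follows by induction on $J$. If $k\le n$, the $n$-th coordinate of $x$ is small. So $\|x-z_1\|>1$ for both systems, and Lemma 6(iv) applies. If $k>n$, then $U_1=U_1'$. There is nothing to prove when $\|x-z_1\|>1/2$. Otherwise apply the induction hypothesis at $(x-z_1)/\rho$, whose coordinates with index $i\ge k$ are at most $\eta/\rho$ in absolute value. ∎

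#### 4.2.3 Randomized methods

**Theorem 3** *There are absolute constants $c_0,C,\kappa_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $R>0$ and $0<\varepsilon\le1/2$. Let $\mathbb H$ have dimension at least $(\kappa/\varepsilon)^C$, possibly infinite. Consider any randomized method that makes at most*

$$c_0\,\kappa^{3/5}\Big(1+\frac{\ln(1/\varepsilon)}{\ln\kappa}\Big)\tag{19}$$

*calls to a local oracle. Then there is $f\in\mathcal Q(\mu,L)$ with $\|x^*\|\le R$ for which the output is farther than $\varepsilon R$ from $x^*$ with probability at least $2/3$.*

*Proof* Let $K$ be the largest integer with $5L_0/(3\mu_0)\le\kappa$. For $\kappa_0$ large, $K\ge2$ and $K$ is of order $\kappa^{1/5}$. After scaling the variable and the values, we may assume that $L=L_0$, $\mu\le3\mu_0/5$ and $R=1.1Z$.

Let $J$ be the largest integer with $\rho^{J-1}\ge2\varepsilon$. Since $\ln(1/\rho)\le C\ln\kappa$, we can choose $c_0$ so that (19) is at most $Jn/8$. Count the output as one more query. We may then assume that the method generates $M$ points, where $M\le Jn/4$.

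Draw $V$ uniformly among the orthonormal systems of length $Jn$ in a fixed subspace of finite dimension $m$, independently of the seed. Let $V^{(k)}$ be the system in $\mathbb H\oplus\mathbb R^{Jn}$ obtained by replacing each $u_i$ with $i>k$ by the $i$-th basis vector of the second summand. Let $G^{(k)}$ be the restriction of $G_{V^{(k)}}$ to $\mathbb H$. It depends only on $u_1,\dots,u_k$.

Consider the simulated run $\tilde x_1,\dots,\tilde x_M$ in which the $k$-th query is answered using $G^{(k)}$. Then $\tilde x_k$ depends only on the seed and on $u_1,\dots,u_{k-1}$. Given these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $m-Jn$. Let $\mathcal E$ be the event that

$$|\langle u_i,\tilde x_k\rangle|\le\eta\quad\text{whenever }i\ge k\text{ and }\|\tilde x_k\|\le\Lambda.$$

Chebyshev's inequality and a union bound show that $\mathcal E$ fails with probability at most

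$$\frac{(Jn)^2\Lambda^2}{\eta^2(m-Jn)}.$$

Since $\eta\ge\varepsilon/K$, this is at most $1/3$ for some $m\le(\kappa/\varepsilon)^C$.

On $\mathcal E$, the functions $G_V$ and $G^{(k)}$ coincide near $\tilde x_k$. If $\|\tilde x_k\|\le\Lambda$, this follows from Lemma 7 applied in $\mathbb H\oplus\mathbb R^{Jn}$. If $\|\tilde x_k\|>\Lambda$, both functions equal $\frac\gamma2\|\cdot\|^2$ there. By induction, the simulated run is the true run on $G_V$.

It remains to estimate the error on $\mathcal E$. If $\|\tilde x_M\|>\Lambda$, it exceeds $\Lambda-R>R$. Otherwise, at least $3n/4$ of the coordinates of $\tilde x_M$ along $U_J$ are at most $\eta$ in absolute value. The corresponding coordinates of $x^*$ equal $100K\rho^{J-1}$. Hence

$$\|\tilde x_M-x^*\|\ge0.8\,\rho^{J-1}Z>\varepsilon R.$$

So the method fails with probability at least $2/3$ over $V$ and the seed. Some fixed $V$ therefore has the required property. ∎

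*Remark 3* (a) Suppose that a method is always correct and has expected cost at most $T$. Stopped after $2T$ calls, it still succeeds with probability at least $1/2$. Thus Theorem 3 also bounds the expected cost, and it matches Theorem 1 within a factor $O(\ln^3\kappa)$ on both $\mathcal Q(\mu,L)$ and $\mathcal S(\mu,L)$.

(b) By Proposition 1(ii), the same exponent $3/5$ governs the cost of achieving $f(x)-f^*\le\varepsilon\mu R^2$ for $\varepsilon\le1/16$, in the same range of $\kappa$ and in sufficiently high dimension.

(c) Theorem 3 applies to every momentum scheme. No such scheme converges at the rate $(1-c_0/\sqrt\kappa)^k$, with a prefactor polynomial in $\kappa$, on all of $\mathcal Q(\mu,L)$ in infinite dimension.

## 5 Conclusion

We determined, up to logarithmic factors, the dimension-free randomized oracle complexity of unconstrained smooth strongly quasi-convex minimization in Hilbert spaces. The exponent of the condition number is $3/5$. It is attained by combining a random step of the quasi-subgradient method with an accelerated cutting procedure. The method also works when strong quasi-convexity is weakened to quasi-convexity together with the restricted secant inequality.

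For deterministic methods, Theorems 2 and 3 place the exponent in $[3/5,2/3]$, and its exact value remains open. Constrained problems and the non-Euclidean distances of [2] were not treated here.
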